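# Sharp Worst-Alphabet Bounds for Matrix Completion in Fixed Rank at Least Four

Claude

*Autonomous unpublished manuscript*

*Abstract*—Let $S=UV$ be an $m\times m$ matrix whose factors have inner dimension $r$ and independent entries uniform on an arbitrary set of $q$ complex numbers. For fixed $r\ge4$ and large $m$ and $q$, we construct one pattern of $(r+\epsilon)m$ entries, about half the degrees of freedom, that recovers all but an expected $\epsilon$ fraction of $S$ for every such alphabet. If $m$ is large in terms of $q$, the same budget spent in two adaptive rounds recovers $S$ exactly with probability $1-\epsilon$. The constant $r$ cannot be lowered for the alphabet $\{0,\dots,q-1\}$, and some alphabets need asymptotically at least $4rm/3$ entries for exact recovery in one round. For uniformly random samples, with $m\to\infty$ before $q\to\infty$, we find the density at which a positive fraction of $S$ becomes recoverable for every alphabet.

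*Index Terms*—Matrix completion, sum-product estimates, entropy inequalities

## I. Introduction

Vishwanath [1] studies the completion of $S=UV$ when the factors are uniform on $\{0,\dots,q-1\}$ and are multiplied over the integers. He gives a converse of order $m$ and an achievability bound of order $m\log m$. He also suggests that the assumption on the factors can be relaxed, and that systematic sampling may remove the logarithm. This paper determines how far the bounds can be improved when nothing is assumed about the alphabet except that it is a large set of numbers.

The usual benchmark is the number of degrees of freedom, $r(2m-r)$. A generic real matrix needs that many entries [5], [6], and about as many measurements are needed over a finite field [7]. The guarantees for incoherent matrices [2], including the recent order-optimal ones [3], [4], lie above this benchmark. Suh [8] develops a completion capacity for stochastic finite-alphabet matrices. Riegler, Stotz and Bölcskei [9] go below the degrees of freedom for suitable sources, but they use generic linear measurements rather than entries. We know of no earlier bound below $(2r-o(1))m$ entries that holds for arbitrary alphabets.

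The counting argument of [1] leaves room for a factor of two. The factors carry $2rm\log q$ bits, while an entry carries up to about $2\log q$ bits. To use this room, almost every sample must supply $2\log q$ new bits. This is impossible when the alphabet is a finite field, so a proof for all sets of numbers must use a sum-product phenomenon.

For every fixed $r\ge4$, our contributions are:

1) A fixed pattern of $(r+\epsilon)m$ entries with distortion at most $\epsilon$ for all large $m$ and all large alphabets. The alphabet of [1] shows that the constant is optimal.
2) Exact recovery with the same budget in two rounds when $m$ is large in terms of $q$, and an alphabet for which one round is not enough.
3) The worst-alphabet threshold for recovering a positive fraction of $S$ from random samples, as $m\to\infty$ and then $q\to\infty$.

The main tool is an anti-concentration inequality for inner products, Lemma 3.2. Its arithmetic input is a known bound on the number of coincidences among the products $(a-a')(b-b')$ [10], which we obtain from the count of collinear triples in a grid [11]. That bound is also used for entropic sum-product estimates in [12]. The spectral step is in the spirit of the inner-product extractor [13]. Anti-concentration for inner products of non-product distributions on the cube is studied in [14].

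Section II gives the model. Section III treats systematic sampling, Section IV treats random sampling under Hamming distortion, and Section V concludes.

## II. System Model

Logarithms are to base 2. Fix $r\ge4$ and an alphabet $\mathcal A\subset\mathbb C$ of size $q\ge 4$, known to the decoder. Put $\Omega=\mathcal A^r$ and $\langle u,v\rangle=\sum_a u_av_a$, without conjugation.

We regard the $m$ rows and $m$ columns as vertices, and the positions of the matrix as edges. An *assignment* $p$ gives each vertex $w$ a vector $p_w\in\Omega$. The source is
$$S_{ik}=\langle p_i,p_k\rangle\qquad(i\text{ a row},\ k\text{ a column}),$$
with $p$ uniformly random. The decoder sees positions $Z^n$ and their values $Y^n$, and outputs $\hat S$. Its *error probability* is $P_e=\Pr(\hat S\ne S)$. Its *distortion* is the expected fraction of positions at which $\hat S$ and $S$ differ.

A matrix $g\in GL_r(\mathbb C)$ acts by $g\cdot p_w=gp_w$ on rows and by $g\cdot p_w=g^{-\mathsf T}p_w$ on columns. This action preserves all entries. We use two elementary facts.

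* **(F1)** A proper subspace of $\mathbb C^r$ contains at most $q^{r-1}$ points of $\Omega$, since one coordinate is determined by the others.
* **(F2)** A given $r\times r$ submatrix of $S$ is singular with probability at most $2r/q$. This follows by applying (F1) to one vector at a time.

## III. Near-Perfect Matrix Recovery

*Theorem 3.1:* Let $r\ge4$ and $\epsilon>0$. There are $m_0$, $q_0$ and $\delta>0$, depending only on $r$ and $\epsilon$, such that the following hold for $m\ge m_0$ and $q\ge q_0$.

(a) An explicit pattern of at most $(r+\epsilon)m$ positions, independent of the alphabet, achieves distortion at most $\epsilon$ for every $\mathcal A$ of size $q$.

(b) If also $m\ge m_1(r,\epsilon,q)$, then for every $\mathcal A$ of size $q$, two rounds with at most $(r+\epsilon)m$ samples in total achieve $P_e\le\epsilon$.

(c) For $\mathcal A=\{0,\dots,q-1\}$, every scheme with distortion at most $\delta$ needs a budget of at least $(r-\epsilon)m$ samples, even if it is fully adaptive.

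**Proof:** We prove (c) first, and then (a) and (b).

### A. Converse

This is the counting argument of [1], applied to blocks. We may assume that the scheme is deterministic. An entry takes at most $rq^2$ values, so $\hat S$ takes at most $(rq^2)^n$ values.

Fix $k\ge r$. By averaging over permutations of the rows and columns, there are $\lfloor m/k\rfloor$ vertex-disjoint $k\times k$ blocks $B$ whose entries have average error probability at most $\delta$. If the leading $r\times r$ minor of $S_B$ is nonzero, then $S_B$ and the vectors of its first $r$ rows determine all $2k$ vectors of the block. By (F2),
$$H(S_B)\ge(2rk-r^2)\log q-O_{r,k}(1).$$
The blocks are independent. Applying Fano's inequality to each entry gives
$$n\log(rq^2)\ge\sum_B I(S_B;\hat S)\ge\Big\lfloor\frac mk\Big\rfloor\big[(2rk-r^2-2\delta k^2)\log q-O_{r,k}(1)\big].$$
Taking $k$ large and $\delta=k^{-2}$ proves (c). □

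Over a finite field of size $q$, the left side becomes $n\log q$ and the same argument gives $(2r-\epsilon)m$.

### B. Achievability

We need three lemmas. Call a nonnegative matrix *substochastic* if all its row sums and column sums are at most 1.

*Lemma 3.2:* Let $P$ and $Q$ be substochastic $\Omega\times\Omega$ matrices, and let every entry of $P$ be at most $\eta$. Then
$$q^{-2r}\sum_{\langle u,v\rangle=\langle u',v'\rangle}P(u,u')Q(v,v')\le L\eta^{2/r},\tag{1}$$
where $L=C_0\log q$ and $C_0$ is an absolute constant.

Proof: Let $\chi$ be a Haar-random character of the additive group generated by the products $ab$ with $a,b\in\mathcal A$. Let $M$ be the $q\times q$ matrix $M(a,b)=\chi(ab)$. Write $\|\cdot\|_s$ for the Schatten norms, and set
$$\kappa=q^{-3}\|M\|_4^4=q^{-3}\sum_{a,a',b,b'}\chi\big((a-a')(b-b')\big).$$

We first show that $\mathbb E\kappa^2\le L$. By orthogonality of characters, and Cauchy–Schwarz in $(a',b')$,
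$$\mathbb E\kappa^2\le q^{-4}\,\#\{(a_1-a')(b_1-b')=(a_2-a')(b_2-b')\},$$
where all six variables lie in $\mathcal A$. The equation says that $(a',b')$, $(a_1,b_2)$ and $(a_2,b_1)$ are collinear.

By the Szemerédi–Trotter theorem [15], [16], any $N$ points of $\mathbb C^2$ determine $O(N^2/k^3+N/k)$ lines containing at least $k\ge2$ of them. For the grid $\mathcal A^2$ we have $k\le q$, so this is $O(q^4/k^3)$. A dyadic sum gives $O(q^4\log q)$ ordered collinear triples, including those with repeated points. Hence $\mathbb E\kappa^2\le L$.

Now put $\mathbf M=M^{\otimes r}$, so that $\mathbf M(u,v)=\chi(\langle u,v\rangle)$. The left side of (1) equals $\mathbb E\varphi$, where
$$\varphi=q^{-2r}\sum_{u,u'}P(u,u')\,(\mathbf MQ\mathbf M^*)(u,u').$$
The entries of $P$ sum to at most $q^r$, as do those of $Q$. So $|\varphi|\le1$ and $\|P\|_2^2\le\eta q^r$. Schur's test gives $\|Q\|_\infty\le1$. By Hölder's inequality for Schatten norms,
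$$|\varphi|\le q^{-2r}\|P\|_2\,\|\mathbf M\|_4^2\le q^{-2r}(\eta q^r)^{1/2}(q^3\kappa)^{r/2}=\eta^{1/2}\kappa^{r/2}.$$
Since $r\ge4$, we obtain $|\varphi|\le|\varphi|^{4/r}\le\eta^{2/r}\kappa^2$. Taking expectations proves (1). □

*Lemma 3.3:* Let $u,u',v,v'$ be random elements of $\Omega$ with $\langle u,v\rangle=\langle u',v'\rangle$ almost surely. Put $d=4r\log q-H(u)-H(u')-H(v)-H(v')$. Then
$$I(u,u';v,v')\ge\frac2rH(u'|u)-d-O_r(\log\log q).$$

Proof: Let $\mu$ be the law of $(u,u')$, with marginals $\mu_1$ and $\mu_2$. Define
$$P(x,x')=\frac{\mu(x,x')}{\max\{\mu_1(x),\mu_2(x')\}}$$
on the support of $\mu$, and $P=0$ elsewhere. Define $Q$ in the same way from $(v,v')$. Both matrices are substochastic.

Let $J=\lfloor-\log P(u,u')\rfloor\ge0$. Then
$$H(u'|u)-1\le\mathbb EJ\le H(u'|u)+H(u|u')\le2r\log q,$$
so $H(J)\le\log(e(1+\mathbb EJ))=O_r(\log\log q)$.

Give each solution of $\langle u,v\rangle=\langle u',v'\rangle$ with $J=j$ the mass
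$$\Pr(J=j)\,L^{-1}2^{2j/r}q^{-2r}P(u,u')Q(v,v').$$
By Lemma 3.2, applied to the part of $P$ with $J=j$, these masses sum to at most 1. Gibbs' inequality gives
$$H(u,u',v,v')\le-\mathbb E\log(q^{-r}P)-\mathbb E\log(q^{-r}Q)-\frac2r\mathbb EJ+H(J)+\log L.\tag{2}$$

Since $t\log(1/t)\le1$ on $[0,1]$, we have $\mathbb E\log^+(q^r\mu_1(u))\le r\log q-H(u)+1$, and likewise for $u'$. Therefore
$$-\mathbb E\log(q^{-r}P)\le H(u,u')+2r\log q-H(u)-H(u')+2.$$
Substituting this and the corresponding bound for $Q$ into (2) proves the lemma. □

Lemma 3.3 says that one sample accounts for a fraction $2/r$ of the uncertainty at either of its ends. We therefore build the pattern from trees with slightly more than $r/2$ edges per unknown vertex.

Fix an even integer $b$. A *caterpillar* consists of a path $w_0,w_1,\dots,w_{b+1}$, alternating between rows and columns, with $k_i$ further leaves attached to $w_i$ for $1\le i\le b$. Here $k_i=\lfloor r/2\rfloor-1$ for odd $i$, and $k_i=\lceil r/2\rceil-1$ for even $i$, so $k_i\ge1$. The vertices $w_1,\dots,w_b$ form the *spine*, and all other vertices are leaves. A caterpillar has $br/2+1$ edges.

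*Lemma 3.4:* Let $p$ and $p'$ be jointly distributed assignments on a caterpillar. Suppose that each is uniform and that they give the same value to every edge. Let $g$ be a finitely supported random element of $GL_r(\mathbb C)\cup\{*\}$. Call a vertex $w$ *wrong* if $g\ne*$ and $p'_w\ne g\cdot p_w$. If no leaf is ever wrong, then the expected number of wrong vertices is $O_{r,b}(R/\log q)$, where
$$R=\log\log q+I(g;p)+I(g;p')+\Pr(g=*)\log q.$$

Proof: Put $x_w=(p_w,p'_w)$ and $h_w=H(p'_w|p_w,g)$, and let $\epsilon_w$ be the probability that $w$ is wrong. For an edge $e=wz$, put $I_e=I(x_w;x_z|g)$. Let $\nu$ be the number of vertices.

Root the tree and apply the chain rule, conditioning each vertex only on its parent and on $g$. This gives
$$\nu r\log q-I(g;p)\le H(p,p'|g)\le\sum_w(r\log q+h_w)-\sum_eI_e.$$
A leaf has $h_w\le\Pr(g=*)\,r\log q$. Hence
$$\sum_eI_e\le\sum_{i=1}^bh_{w_i}+O(R).\tag{3}$$

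We bound $I_e$ from below in two ways. Lemma 3.3, applied conditionally on $g$, gives for either end $w$ of $e$
$$I_e\ge\frac2rh_w-O(R).\tag{4}$$
Next let $e$ join a spine vertex $w$ to a leaf $z$. When $w$ is wrong, $p_z$ is orthogonal to the nonzero vector $p_w-g^{-1}\cdot p'_w$, which is determined by $(x_w,g)$. By (F1), $H(p_z|x_w,g)\le(r-\epsilon_w)\log q$. Since $H(p_z|g)\ge r\log q-R$,
$$I_e\ge\epsilon_w\log q-R.\tag{5}$$

Now divide the edges among the vertices. Give $w_i$ its $k_i$ attached edges in full. For $0\le i\le b$, give a share $\alpha_i$ of the edge $w_iw_{i+1}$ to $w_i$ and the rest to $w_{i+1}$. Here $\alpha_i=\frac i{2b}+\frac12$ if $r$ and $i$ are both odd, and $\alpha_i=\frac i{2b}$ otherwise. Each spine vertex receives
$$k_i+1+\alpha_i-\alpha_{i-1}=\frac r2+\frac1{2b}.$$
Apply (5) to a share $1/(2b)$ of one of its attached edges, and (4) to its remaining share $r/2$. Since every $I_e$ is nonnegative,
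$$\sum_eI_e\ge\sum_{i=1}^b\Big(h_{w_i}+\frac{\epsilon_{w_i}\log q}{2b}\Big)-O(R).$$
Comparing with (3) proves the lemma. □

*The pattern.* Call the first $r$ rows and the first $r$ columns the *base*, and sample the block they form. An *anchor* is a vertex sampled against all $r$ base vertices on the other side.

Reserve $N$ disjoint sets of anchors, each forming the leaves of one caterpillar. Divide the other vertices into batches of $N$ spines, and make the $O_{r,b,N}(1)$ leftover vertices anchors. In each batch, join the $j$th spine to the $j$th set of leaves and sample the resulting caterpillar. There are at most $2m/b$ spines, so
$$n\le rm+2m/b+O_{r,b,N}(1).$$
Fix an even $b\ge8/\epsilon$.

*Part (a).* The decoder draws $p'$ uniformly from the assignments consistent with the samples, and outputs its matrix. Then $p'$ is itself uniform.

If the base block is singular, put $g=*$. Otherwise define $g$ by $p'_i=g\cdot p_i$ on the base rows. The samples then force $p'_w=g\cdot p_w$ on the base columns and on all anchors. So no leaf is wrong, and an entry is correct unless its row or its column is wrong.

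The variable $g$ takes at most $q^{2r^2}+1$ values. The $N$ caterpillars $T$ of a batch are vertex-disjoint, so the restrictions $p_T$ are independent. Hence
$$\sum_TI(g;p_T)\le H(g)\le3r^2\log q,$$
and the same holds for $p'$. By Lemma 3.4 and (F2), the distortion is
$$O_{r,b}\Big(\frac1N+\frac{\log\log q}{\log q}\Big).$$
Choosing $N$, $q_0$ and $m_0$ large proves (a).

*Part (b).* In the first round use the same pattern with $N=1$, but with $\lceil\sqrt m\rceil$ additional anchors on each side. With probability at least $1-2r/q-o(1)$ as $m\to\infty$, the base block is nonsingular and every vector of $\Omega$ occurs among the anchors on each side. Assume this event.

The decoder picks any consistent assignment on the base and the anchors. As above, it equals $g\cdot p$ there for some $g$. Both actions of $g$ map $\Omega$ into itself, so they permute it. For each caterpillar, $g$ therefore gives a bijection between the spine solutions for the true leaf vectors and those for the decoder's leaf vectors.

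If a spine has a unique solution, that solution is $g\cdot p$. Otherwise the second round samples its $b$ vertices against the base, which determines $g\cdot p$ on them. In either case the decoder obtains $S$.

To bound the cost, apply Lemma 3.4 with $g$ the identity and with $p'$ a uniformly random solution having the true leaf vectors. If there are several solutions, then $p'\ne p$ with probability at least $1/2$. So a given spine has several solutions with probability $O_{r,b}(\log\log q/\log q)$. By Markov's inequality, for large $q$ the second round exceeds $\epsilon m/2$ samples with probability at most $\epsilon/2$. We declare an error in that case. This completes the proof of Theorem 3.1. □

### C. Necessity of the Second Round

*Proposition 3.5:* Let $s$ be large in terms of $r$, let $t=\lfloor s/\log s\rfloor$, and let
$$\mathcal A=\{0,1,\dots,s-1\}\cup\{s,2s,\dots,ts\}.$$
For every $\epsilon>0$, fixed patterns with $n\le(4r/3-\epsilon)m$ have $\liminf_{m\to\infty}P_e\ge3/4$.

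Proof: Call a vertex a *hub* if its degree exceeds $\sqrt m$. There are $O(\sqrt m)$ hubs. By the bound on $n$, a positive fraction of the non-hubs have fewer than $2r/3$ hub neighbours. A positive fraction of these have degree at most some constant $d$, and by symmetry we may take them to be rows. Each such row shares a non-hub neighbour with at most $d\sqrt m$ others. So we can select a family of them, of size at least a constant times $\sqrt m$, whose sets of non-hub neighbours are disjoint.

Call a selected row *exposed* if the vectors of all its hub neighbours lie in $\{0,\dots,s-1\}^r$. This has probability at least $1-r^2t/s\ge7/8$. So with probability at least $3/4$, at least half of the selected rows are exposed.

Consider an exposed row with $k<2r/3$ hub neighbours. By Siegel's lemma, some nonzero integer vector with entries of absolute value at most $(rs)^{k/(r-k)}$ is orthogonal to all of them. The exponent is less than 2, so this bound is at most $ts$. Since $\mathcal A-\mathcal A$ contains every integer in $[-ts,ts]$, the vector equals $u-u'$ for some $u,u'\in\Omega$.

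Given the hub columns, with probability at least $q^{-r(d+1)}$ this row has vector $u$ and all its non-hub neighbours have vector $0$. Its samples then cannot distinguish $u$ from $u'$. These events are conditionally independent, so the number of ambiguous rows tends to infinity in probability.

Finally, reveal all column vectors to the decoder. They span $\mathbb C^r$ with probability tending to 1, and then distinct row vectors give distinct rows of $S$. The row vectors are conditionally independent and uniform on their solution sets. So each ambiguous row reduces the probability of success by a factor of at least 2. □

## IV. Random Sampling under Distortion Constraints

We now use the sampling rule of [1], with $n=\lfloor cm\rfloor$ positions drawn uniformly without replacement. Let $D(\mathcal A,m,c)$ be the least achievable distortion, and put
$$D^*(c)=\limsup_{q\to\infty}\ \sup_{|\mathcal A|=q}\ \limsup_{m\to\infty}D(\mathcal A,m,c).$$

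For a vertex set $W$, let $e(W)$ be the number of samples inside $W$, and put
$$\Delta=\max_W\big(2e(W)-r|W|\big).$$
Anantharam and Salez [17, Theorem 1] show that balanced loads converge under local weak convergence, and that such maxima are given by the stop-loss transform of the loads. Our graph converges locally in probability to the Poisson$(c)$ Galton–Watson tree, and its mean degree tends to $c$. Hence $\Delta/m$ converges in probability and in mean to a constant $\phi(c)$.

The function $\phi$ is nondecreasing, and $\phi(c)\ge2(c-r)$. Define
$$c_r=\inf\{c:\phi(c)>0\}\le r.$$
For even $r$, this is the mean degree at the $r/2$-orientability threshold of a random graph [17], [18]. For example, $c_4\approx3.59$.

*Theorem 4.1:* Let $r\ge4$.

(a) If $c<c_r$, then $D^*(c)=1$. More precisely, for $\mathcal A=\{0,\dots,q-1\}$,
$$\liminf_{m\to\infty}D(\mathcal A,m,c)\ge1-O_{r,c}(\log\log q/\log q).$$

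(b) If $c>c_r$, then $D^*(c)<1$.

(c) If $c>r$, then $D^*(c)\le4\sqrt c/(c-r)$.

**Proof:** Throughout, $q$ is large and $m$ is large in terms of $q$. Both directions follow from one counting estimate.

### A. Counting Competing Assignments

Call a full or partial assignment *balanced* if each vector occurs at most $2m/q^r$ times on each side. The true $p$ is balanced with probability $1-o(1)$. Fix a balanced $p$.

A *candidate* is a vertex set $W$ with a balanced assignment $p'$ on $W$. A position inside $W$ *agrees* if $p$ and $p'$ give it the same value. The next lemma uses the principle that dense point-hyperplane incidences contain large complete bipartite pieces [19].

*Lemma 4.2:* Let $\sigma=1/(8r+5)$. For every candidate, $W$ has a partition into classes such that all positions inside a class agree, and at most $q^{-\sigma}m^2$ positions between classes agree.

Proof: For the rows and columns of $W$, put $x_i=(p_i,p'_i)$ and $y_k=(p_k,-p'_k)$. Agreement means that $x_i\perp y_k$ in $\mathbb C^{2r}$. Say that a subspace $\Lambda$ *owns* the rows with $x_i\in\Lambda$ and the columns with $y_k\in\Lambda^\perp$. Call it *heavy* if it owns at least $\eta m$ of each, where $\eta=q^{-1/4}$.

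By (F1) and balance, a proper subspace of $\mathbb C^r$ contains $p_w$ for at most $2m/q$ vertices on each side. So if $\Lambda$ is heavy, both $\Lambda$ and $\Lambda^\perp$ project onto the first $r$ coordinates, and $\dim\Lambda=r$. Two distinct heavy subspaces therefore share at most $2m/q$ rows and at most $2m/q$ columns.

There are at most $2/\eta$ heavy subspaces, since $\lceil2/\eta\rceil$ of them would own more than $m$ distinct rows. So at most $4q^{-1/2}m$ vertices on each side have two heavy owners. For each heavy subspace, form a class from the vertices for which it is the only heavy owner. Make all other vertices singletons.

At most $8q^{-1/2}m^2$ positions between classes have a common heavy owner. Let $\mathcal E$ be the set of agreeing positions with no common heavy owner, and write $|\mathcal E|=\beta m^2$.

Choose a row $i$ and columns $k_0,\dots,k_{2r}$ independently and uniformly. By Jensen's inequality, all the positions $(i,k_a)$ lie in $\mathcal E$ with probability at least $\beta^{2r+1}$. One of the vectors $y_{k_a}$ then lies in the span of the others. By symmetry, it is $y_{k_0}$ on an event of probability at least $\beta^{2r+1}/(2r+1)$.

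Fix $k_1,\dots,k_{2r}$ by averaging, and let $\Lambda$ be the orthogonal complement of their vectors. Then $\Lambda$ owns both ends of at least $\beta^{2r+1}m^2/(2r+1)$ positions of $\mathcal E$. If $\beta>0$ it cannot be heavy, so $\beta^{2r+1}<(2r+1)\eta$. Hence $\beta+8q^{-1/2}\le q^{-\sigma}$ for large $q$. □

Fix such a partition for each candidate, independently of the samples. Define
$$P(u,u')=\frac{q^r}{2m}\,\#\{\text{rows }i\in W:(p_i,p'_i)=(u,u')\},$$
and define $Q$ in the same way for columns. Both are substochastic.

Let $\ell=\lfloor r\log q\rfloor$. The *level* of a row $w\in W$ is
$$j_w=\min\{\ell,\lfloor-\log P(p_w,p'_w)\rfloor\}.$$
Columns receive levels from $Q$. For a position $e$ inside $W$, let $j_e$ be the larger of the levels of its ends. Give each position the weight
$$\omega(e)=\begin{cases}1&e\text{ is not inside }W,\\ 0&e\text{ is inside }W\text{ and disagrees},\\ 2^{2j_e/r}&e\text{ is inside a class},\\ \max\{2^{2j_e/r},q^\sigma\}&e\text{ agrees and joins two classes}.\end{cases}$$
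Finally, put
$$X=\sum_{(W,p')}2^{-\sum_{w\in W}j_w}\prod_{s=1}^n\omega(Z_s).$$

*Lemma 4.3:* For balanced $p$, we have $\mathbb E[X|p]\le(\log q)^{Cm}$, where $C=C(r,c)$.

Proof: Apply Lemma 3.2 to the part of $P$ of level $j$. It shows that at most $4Lm^22^{-2j/r}$ agreeing positions have a row of level $j$. The same holds for columns. Together with Lemma 4.2, this bounds the average of $\omega$ over all positions by $2+8L(\ell+1)$. By Maclaurin's inequality, the expected product over $n$ distinct random positions is at most the $n$th power of this average.

There are at most $(m+1)^{2q^{2r}}$ pairs $(P,Q)$. Given the pair, each vertex either lies outside $W$, or has a level $j\le\ell$ and one of at most $2^{j+1}$ vectors of that level. Therefore
$$\mathbb E[X|p]\le(m+1)^{2q^{2r}}(2\ell+3)^{2m}\big(2+8L(\ell+1)\big)^n.$$
This has the required form when $m$ is large in terms of $q$. □

### B. Converse

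Put $\Delta^*=2rm-2n+\Delta$, which is nonnegative. Consider a full balanced assignment consistent with the samples, and let $W_t=\{w:j_w<t\}$. The logarithm of its term in $X$ is at least
$$\frac2r\sum_{s=1}^n j_{Z_s}-\sum_wj_w=\frac1r\sum_{t=1}^{\ell}\big[2(n-e(W_t))-r(2m-|W_t|)\big]\ge-\Delta^*\log q.$$
So when $p$ is balanced, there are at most $q^{\Delta^*}X$ such assignments. Lemma 4.3 and Jensen's inequality give
$$H(p|Y^n,Z^n)\le\mathbb E\Delta^*\log q+O(m\log\log q).$$
Since $H(p)=2rm\log q$,
$$H(Y^n|Z^n)\ge(2n-\mathbb E\Delta)\log q-O(m\log\log q).\tag{6}$$

Now let $\mathcal A=\{0,\dots,q-1\}$, choose $c<c'<c_r$, and put $n'=\lfloor c'm\rfloor$. The quantities
$$d_s=\log(rq^2)-H(Y_s|Y^{s-1},Z^s)$$
are nonnegative. They are nondecreasing in $s$ because the samples are exchangeable. With $n'$ samples we have $\mathbb E\Delta=o(m)$, so (6) gives $\sum_{s\le n'}d_s=O(m\log\log q)$. Hence $d_{n+1}=O(\log\log q)$.

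Suppose that a decoder predicts a uniformly random unsampled entry correctly with probability $\pi$. Fano's inequality gives $\pi\log(rq^2)\le1+d_{n+1}$. The sampled entries are a vanishing fraction of the matrix, so (a) follows. □

### C. Achievability

The decoder outputs the matrix of any full balanced assignment $p'$ consistent with the samples. One exists whenever $p$ is balanced.

Fix $\tau>r/2$, and let $W$ maximize $f(W)=e(W)-\tau|W|$. By maximality, every $B\subseteq W$ meets at least $\tau|B|$ of the samples inside $W$. Consider the candidate obtained by restricting $p'$ to $W$. Summing over the sets $B=\{w\in W:j_w\ge t\}$ gives
$$\sum_{\text{samples }e\text{ inside }W}j_e\ge\tau\sum_{w\in W}j_w.$$

Put $\lambda=r/(2\tau)<1$. Every sample inside $W$ has weight at least $2^{j_e/\tau}$. A sample between two classes has weight at least $2^{j_e/\tau}q^{(1-\lambda)\sigma}$. So if $h$ samples join different classes, then $X\ge q^{(1-\lambda)\sigma h}$.

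By Lemma 4.3 and Markov's inequality, with probability $1-o(1)$ we have $h\le\xi m$, where $\xi=O_{r,c,\tau}(\log\log q/\log q)$. Thus
$$\sum_{\text{classes }K}f(K)\ge f(W)-\xi m.\tag{7}$$
Every entry inside a class is decoded correctly, so it remains to show that the classes are large.

*Part (b).* For $\tau$ close to $r/2$, we have $f(W)\ge\phi(c)m/4$ with probability $1-o(1)$. For large $q$, (7) then gives a class $K$ with $e(K)>\tau|K|\ge2|K|$.

For small $\alpha=\alpha(c)>0$, the probability that some set of $k\le\alpha m$ vertices contains at least $2k$ samples is at most
$$\sum_{1\le k\le\alpha m}\binom{2m}k\binom n{2k}\Big(\frac km\Big)^{4k}\le\sum_{1\le k\le\alpha m}\big(O_c(k/m)\big)^k=o(1).$$
So $e(K)\ge2\alpha m$ with probability $1-o(1)$.

By Markov's inequality, the sum of the squared degrees is at most $4(c^2+c)m$ with probability at least $1/2$. Cauchy–Schwarz then shows that $K$ has at least $\alpha^2m/(c^2+c)$ rows, and at least that many columns. This bound does not depend on the alphabet, which proves (b).

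*Part (c).* By Hoeffding's inequality for sampling without replacement, the number of samples in a given submatrix differs from its mean by more than $\sqrt c\,m$ with probability at most $2e^{-2m}$. With probability $1-o(1)$, this happens for none of the $4^m$ submatrices.

Let $\theta m^2$ be the number of positions inside classes. Give the classes independent uniform signs, and let $s_w$ be the sign of the class of $w$. Then
$$\sum_Ke(K)-\theta n=\mathbb E_{\text{signs}}\sum_{(i,k)\text{ inside }W}s_is_k\Big(1[(i,k)\text{ is sampled}]-\frac n{m^2}\Big)\le4\sqrt c\,m,$$
because each signed sum splits into four submatrices.

Also $|W|\ge2\sqrt\theta\,m\ge2\theta m$, and $f(W)\ge n-2\tau m$ by comparison with the full vertex set. Substituting in (7) gives
$$(1-\theta)(n/m-2\tau)\le4\sqrt c+\xi.$$
Let $m\to\infty$, then $q\to\infty$, and then $\tau\downarrow r/2$. This proves (c). □

*Remark 4.4:* By (c), for fixed $\epsilon>0$ and $c=(1+\epsilon)r$, we have $D^*(c)=O_\epsilon(r^{-1/2})$. So in large rank, random sampling nearly matches the pattern of Theorem 3.1.

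## V. Conclusion

For every fixed rank $r\ge4$, the counting bound of [1] gives the correct worst-case cost over all large alphabets of numbers: $(r+o(1))m$ entries for vanishing distortion. When $m$ is large in terms of $q$, this is also the cost of exact recovery in two rounds. In both senses, the integer interval is asymptotically a hardest alphabet.

The decoders use exhaustive search, and we make no claim of efficiency. We have not determined the worst-case constant for exact recovery in one round, which Proposition 3.5 shows is at least $4r/3$.

We also leave ranks 2 and 3 open. Theorem 3.1(a), combined with the counting in Section III-A, implies that sums of $r$ products from $\mathcal A$ take at least $q^{2-o(1)}$ values. For $r=4$ and positive reals, such a bound is due to Balog [20]. An extension of the theorem to rank 2 would imply $|\mathcal A\mathcal A+\mathcal A\mathcal A|\ge q^{2-o(1)}$.
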